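# A Small-Gain Proof of Stability and Accuracy in Output Feedback Sliding Mode Control of Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Edwards, Azimi and Su introduced two output feedback sliding mode controllers for linear sampled-data systems, designed to keep the control effort bounded as the sampling period $T$ tends to zero. This note gives one short proof of their stability, accuracy and control effort theorems. As in their work, the plant is known, the switching function has relative degree one and asymptotically stable zero dynamics, and $T$ is small. For a bounded matched disturbance, both controllers give an $O(T)$ ultimate bound on the state. The control is $O(1)$ if the initial data and the reaching gain are $O(1)$. If the disturbance is also Lipschitz, the second controller gives an $O(T^2)$ ultimate bound on the switching function and on the whole state. The bounds hold between samples as well, and each needs one derivative of the disturbance fewer than was originally assumed.

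## 1 INTRODUCTION

A controller acting through a zero-order hold cannot, in general, keep a disturbed system exactly on a sliding surface. It can confine the state to a layer around the surface (Milosavljevic, 1985), and one asks how thin this layer is in terms of the sampling period $T$, and how much control it costs.

Under state feedback, Su et al. (2000) obtained an $O(T^2)$ layer by cancelling the disturbance observed over the preceding sampling interval. Output feedback schemes with $O(T^2)$ and $O(T^3)$ layers were given by Nguyen et al. (2010b, 2016). These laws try to reach the surface in one step, so their transient control can be of order $1/T$. Nguyen et al. (2017, 2019) therefore changed the target to $s[k+1]=\alpha s[k]$, where $s$ is the switching function and $1-\alpha=O(T)$. They called the two resulting controllers MM1 and MM2.

Theorems 3.1–3.4 of Nguyen et al. (2019) state that, for small $T$, both controllers are stabilizing, use $O(1)$ control, and give an $O(T)$ ultimate bound on the state. The layer is $O(T)$ for MM1 when the disturbance and its first derivative are bounded. It is $O(T^2)$ for MM2 when the second derivative is bounded too. The argument there builds an augmented system for each controller, evaluates two block determinants, and appeals to eigenvalue perturbation theory. The accuracy is then inferred from the steady-state approximation $s[k+1]\approx s[k]$. We know of no other proof of these theorems. Our numbering and comparisons refer to the arXiv version.

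Related stability analyses also locate closed-loop poles. Park et al. (2019) do so for discrete-time disturbance observers under fast sampling, and Belhadjoudja (2026) for a law close to MM1 on a first-order plant. State bounds of order $T^2$ are known for other sliding mode designs (Abidi et al., 2007; Nguyen et al., 2010a). Zapf et al. (2026) give intersample bounds for a nonlinear controller of the double integrator.

The proof below rests on one observation: the estimation error enters the recursion for $s$ as a difference $e[k]-e[k-1]$, and the gain from $e$ to $s$ is at most 2 for every $\alpha\in[0,1)$. Since $e$ carries a factor $T$, the loop through the zero dynamics has gain $O(T)$. The tools are classical: summation by parts, linear interpolation, and the small-gain method of bounding first a supremum and then an upper limit (Jiang et al., 1994; Teel, 1996). The controllers and the coordinates are those of Nguyen et al. (2019).

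For a switching function of relative degree one with asymptotically stable zero dynamics, and for small $T$, this note provides:

i) one proof of all four theorems, with no augmented matrices, spectral perturbation or steady-state approximation;

ii) weaker hypotheses, namely a bounded disturbance for the $O(T)$ bounds and a bounded Lipschitz disturbance for the $O(T^2)$ layer of MM2;

iii) bounds in continuous time, including an $O(T^2)$ ultimate bound on the whole state for MM2 with a bounded Lipschitz disturbance.

We use the Euclidean norm and its induced matrix norm, and write $v[k]=v(kT)$. For a signal $v$, put

$$|v|_N=\sup_{0\le t\le NT}\|v(t)\|,\qquad |v|_a=\limsup_{t\to\infty}\|v(t)\|.$$

For a sequence, $|v|_a$ is the upper limit as $k\to\infty$.

Section 2 sets up the problem and Section 3 contains the proofs. Section 4 shows on an example that the orders are attained, and Section 5 concludes.

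## 2 PROBLEM FORMULATION

The plant and the switching function are

$$\dot x=Ax+B(u+f),\qquad y=Cx,\qquad s=Hy,\tag{1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$, $u,f,s\in\mathbb R^m$ and $m\le p<n$. The input is held at the value $u[k]$ on $[kT,(k+1)T)$.

**Assumption 1.** The disturbance $f$ is measurable and $\|f(t)\|\le F$ for all $t\ge0$.

**Assumption 2.** Assumption 1 holds, and $\|f(t)-f(t')\|\le V|t-t'|$ for all $t,t'\ge0$.

**Assumption 3.** The matrix $HCB$ is invertible, and the motion on the surface $s=0$ is asymptotically stable.

**Remark 2.1.** Assumption 3 is the design condition used by Nguyen et al. (2019), following Edwards and Spurgeon (1995). Assumptions 1 and 2 each ask for one derivative fewer than the assumption with the same number in Nguyen et al. (2019).

Fix an $(n-m)\times n$ matrix $M$ of full rank with $MB=0$. Its kernel is the range of $B$, on which $HC$ is injective. Hence $\begin{bmatrix}M\\HC\end{bmatrix}$ has an inverse $\begin{bmatrix}Q&R\end{bmatrix}$. With $\xi=Mx$ we have $x=Q\xi+Rs$ and

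$$\dot\xi=A_c\xi+MARs,\qquad A_c=MAQ,\tag{2}$$

$$\dot s=w+HCBu,\qquad w=HC(Ax+Bf).\tag{3}$$

The stability in Assumption 3 means that $A_c$ is Hurwitz. Equation (2) contains neither $u$ nor $f$, and we shall use it in continuous time only.

Integrating (1) over one sampling interval gives

$$x[k+1]=(I+T\bar A)x[k]+T\bar Bu[k]+d[k],\tag{4}$$

where

$$\bar A=\frac{e^{AT}-I}{T},\qquad \bar B=\frac1T\int_0^Te^{A\tau}B\,d\tau,\qquad d[k]=\int_0^Te^{A\tau}Bf((k+1)T-\tau)\,d\tau.\tag{5}$$

Multiplying (4) by $HC$ and setting $\Omega=HC\bar AR$, we obtain

$$s[k+1]=(I+T\Omega)s[k]+THC\bar Bu[k]+g[k],\tag{6}$$

$$g[k]=THC\bar AQMx[k]+HCd[k].\tag{7}$$

As $T\to0$, $\bar A\to A$ and $\bar B\to B$. Fix $T_1\in(0,1]$ such that $(HC\bar B)^{-1}$ exists and is uniformly bounded for $0<T\le T_1$, and assume $T\le T_1$ from now on. The letter $c$ denotes constants, not always the same, that depend only on $A,B,C,H$ and the fixed choices of $M$ and $T_1$. Under Assumption 1, equations (5) and (7) give

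$$\|d[k]\|\le cTF,\qquad \|g[k]\|\le cT(\|x[k]\|+F).\tag{8}$$

## 3 MAIN RESULTS

Choose $\alpha\in[0,1)$ and define the reaching gain $\beta=(1-\alpha)/T$. At time $k$, the past values of $g$ can be computed from (6). Let $r=1$ for MM1 and $r=2$ for MM2. The control law is

$$u[k]=-(HC\bar B)^{-1}\Big((\beta I+\Omega)s[k]+\frac{\hat g[k]}{T}\Big),\qquad k\ge r,\tag{9}$$

where

$$\hat g[k]=\begin{cases}g[k-1],&r=1,\\ 2g[k-1]-g[k-2],&r=2.\end{cases}$$

These are the laws (42)–(43) and (67)–(68) of Nguyen et al. (2019). The start-up inputs $u[0],\dots,u[r-1]$ are arbitrary, which covers every initialization of the controller memory. We measure the initial data by

$$\rho=\|x(0)\|+\max_{k<r}\|u[k]\|.$$

For $k\ge r-1$, put $e[k]=g[k]$ if $r=1$, and $e[k]=g[k]-g[k-1]$ if $r=2$. Substituting (9) into (6) gives, for both controllers,

$$s[k+1]=\alpha s[k]+e[k]-e[k-1],\qquad k\ge r.\tag{10}$$

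Three short estimates lead from $e$ to the samples of $s$, from the samples to $s(t)$, and from $s(t)$ to $x(t)$.

**Lemma 3.1.** *If (10) holds with $0\le\alpha<1$, then for $k\ge j\ge r$,*

$$\|s[k]\|\le\alpha^{k-j}\|s[j]\|+2\max_{j-1\le i<k}\|e[i]\|.$$

*In particular, $\limsup_k\|s[k]\|\le2|e|_a$.*

*Proof.* Let $E$ be the maximum, and put $\sigma[i]=s[i]-e[i-1]$. By (10),

$$\sigma[i+1]=\alpha\sigma[i]-(1-\alpha)e[i-1].$$

Hence $\|\sigma[i+1]\|-E\le\alpha(\|\sigma[i]\|-E)$ for $j\le i<k$. Since $\|\sigma[j]\|-E\le\|s[j]\|$, we get

$$\|s[k]\|\le\|\sigma[k]\|+E\le\alpha^{k-j}\|s[j]\|+2E.$$

For the last claim, let $k\to\infty$ and then $j\to\infty$. ∎

**Lemma 3.2.** *Let $\omega[k]$ be the supremum of $\|w(t)-w(t')\|$ over $t,t'\in[kT,(k+1)T]$. On this interval,*

$$\|s(t)\|\le\max\{\|s[k]\|,\|s[k+1]\|\}+T\omega[k].$$

*Proof.* The input term in (3) is constant on the interval. So $\dot s$ differs from its mean $(s[k+1]-s[k])/T$ by at most $\omega[k]$ almost everywhere. Integrating from $kT$ shows that $s(t)$ is within $T\omega[k]$ of the segment joining $s[k]$ to $s[k+1]$. ∎

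**Lemma 3.3.** *Under Assumption 3, $|x|_N\le c(\|x(0)\|+|s|_N)$ and $|x|_a\le c|s|_a$.*

*Proof.* Since $A_c$ is Hurwitz, $\|e^{A_ct}\|\le ce^{-\mu t}$ for some $\mu>0$. Variation of constants in (2) gives, for $t\ge t_0\ge0$,

$$\|\xi(t)\|\le ce^{-\mu(t-t_0)}\|\xi(t_0)\|+c\sup_{t_0\le\tau\le t}\|s(\tau)\|.$$

Recall that $x=Q\xi+Rs$. Taking $t_0=0$ gives the first claim. Letting $t\to\infty$ and then $t_0\to\infty$ gives the second. ∎

Lemmas 3.1 and 3.2 give $|s|_a\le2|e|_a+T|\omega|_a$. Together with Lemma 3.3, this yields

$$|x|_a+|s|_a\le c\,(|e|_a+T|\omega|_a).\tag{11}$$

Both accuracy statements will be read from (11).

### 3.1 Stability, Control Effort and $O(T)$ Accuracy of MM1 and MM2

**Theorem 3.1.** *Let Assumptions 1 and 3 hold. There are $T^*>0$ and $K$, depending only on $A,B,C,H$, with the following property. For $0<T\le T^*$, $0\le\alpha<1$ and $r\in\{1,2\}$, every solution of (1), (9) satisfies*

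$$\sup_{t\ge0}\|x(t)\|\le K(\rho+TF),\qquad \sup_{k\ge0}\|u[k]\|\le K\big((1+\beta)\rho+F\big),\tag{12}$$

$$|x|_a+|s|_a\le KTF,\qquad |u|_a\le KF.\tag{13}$$

*In particular, the closed loop is asymptotically stable when $f=0$, and the control is $O(1)$ when $\beta$, $\rho$ and $F$ are $O(1)$.*

*Proof.* Fix $N\ge r$. By (8) and the definition of $w$,

$$\|e[k]\|\le cT(|x|_N+F),\qquad T\omega[k]\le cT(|x|_N+F)$$

for all $k<N$ at which these terms are defined. By (4) and (8), $\|s[k]\|\le c(\rho+TF)$ for $k\le r$. Lemma 3.1 with $j=r$, followed by Lemma 3.2, therefore gives $|s|_N\le c\rho+cT(|x|_N+F)$. By Lemma 3.3,

$$|x|_N\le c_1\rho+c_1T(|x|_N+F)\tag{14}$$

for a constant $c_1$. The quantity $|x|_N$ is finite because $x$ is continuous. If $c_1T\le1/2$, it follows that $|x|_N\le2c_1(\rho+TF)$ for every $N\ge r$. This is the state bound in (12).

In particular, $|x|_a$ is finite. Again by (8) and the definition of $w$, we have $|e|_a+T|\omega|_a\le cT(|x|_a+F)$. So (11) gives

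$$|x|_a+|s|_a\le c_2T(|x|_a+F)$$

for a constant $c_2$. If $c_2T\le1/2$, then $|x|_a+|s|_a\le2c_2TF$. We take $T^*=\min\{T_1,1/(2c_1),1/(2c_2)\}$.

For the control, (8) and (9) give

$$\|u[k]\|\le c(1+\beta)\max_{k-r\le j\le k}\|x[j]\|+cF,\qquad k\ge r,$$

while $\|u[k]\|\le\rho$ for $k<r$. Inserting the two state bounds and using $(1+\beta)T\le2$ proves the control bounds in (12) and (13).

Finally, let $f=0$ and take $F=0$. The closed-loop state consists of $x[k]$ and finitely many recent values of $s$ and $u$. Thus (12) gives Lyapunov stability and (13) gives convergence to zero. ∎

**Remark 3.1.** Theorem 3.1 contains Theorems 3.1, 3.2 and 3.3 of Nguyen et al. (2019), and the state and control bounds of their Theorem 3.4. Their statements on control effort mention only $s[0]=O(1)$, but their derivation also takes $\xi=O(1)$. Some such condition is necessary, because $\hat g[r]/T$ in (9) depends in general on $\xi[0]$. Here it is expressed by $\rho=O(1)$, which holds for any fixed initial data.

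### 3.2 $O(T^2)$ Accuracy of MM2

**Theorem 3.2.** *Let Assumptions 2 and 3 hold, let $r=2$, and let $T^*$ be as in Theorem 3.1. There is $K'$, depending only on $A,B,C,H$, such that for $0<T\le T^*$ and $0\le\alpha<1$, every solution of (1), (9) satisfies*

$$|x|_a+|s|_a\le K'T^2(F+V).$$

*Proof.* By (1) and (13), $|\dot x|_a\le cF$. By (5) and the Lipschitz condition, $\|d[k]-d[k-1]\|\le cT^2V$. Since $r=2$, equation (7) gives

$$e[k]=THC\bar AQM\int_{(k-1)T}^{kT}\dot x(t)\,dt+HC\,(d[k]-d[k-1]).$$

Hence $|e|_a\le cT^2(F+V)$. Over one sampling interval, $x$ varies by at most $T$ times the supremum of $\|\dot x\|$ there, and $f$ varies by at most $TV$. So $|\omega|_a\le cT(F+V)$. The claim follows from (11). ∎

**Remark 3.2.** This proves the remaining assertion of Theorem 3.4 of Nguyen et al. (2019), the $O(T^2)$ layer, and improves its state bound from $O(T)$ to $O(T^2)$. Treating $e[k]-e[k-1]$ in (10) as an arbitrary input costs a factor $1/(1-\alpha)$, which is of order $1/T$ for fixed $\beta$. One more derivative of $f$ is then needed to make up the loss. Lemma 3.1 avoids this factor. The constants in the ultimate bounds are therefore independent of $\alpha$, although the speed of convergence is not.

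## 4 EXAMPLE

The following system can be solved exactly:

$$A=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad H=1.$$

Here $A_c=-1$, $s=x_2$ and $g[k]=\int_{kT}^{(k+1)T}f(t)\,dt$.

First fix $\beta>0$, take $f(t)=\cos t$, and put $z=e^{\mathrm iT}$. Then $g[k]=\operatorname{Im}((z-1)z^k)$. Up to a term that tends to zero, the solution of (10) is $s[k]=\operatorname{Im}(az^k)$, where

$$a=\frac{(z-1)(1-z^{-1})^r}{z-1+\beta T},\qquad |a|=\frac{T^r}{\sqrt{1+\beta^2}}\,(1+O(T)).$$

The argument of $az^k$ advances in steps of $T$, so $|s|_a\ge|a|\cos(T/2)$. Thus the orders $T$ for MM1 and $T^2$ for MM2 cannot be improved for fixed $\beta$, even when every derivative of $f$ is bounded.

Next take $f(t)=(-1)^k$ on $[kT,(k+1)T)$, so that $F=1$ and $g[k]=(-1)^kT$. Then (10) gives $|s[k]|\to2^rT/(1+\alpha)$. Hence Assumption 1 alone does not give an $O(T^2)$ bound for MM2 that is uniform over disturbances with $F=1$.

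## 5 CONCLUSIONS

The stability, accuracy and control effort theorems for MM1 and MM2 follow from the identity (10) and a loop gain of order $T$. Under Assumption 3 and for small $T$, a bounded disturbance gives an $O(T)$ ultimate state bound for both controllers. A bounded Lipschitz disturbance gives $O(T^2)$ for MM2. The control is $O(1)$ when the reaching gain and the initial data are $O(1)$.

Like the original theorems, these results assume an exact plant model and noise-free samples. Measurement noise, uncertainty in the input matrix and higher relative degree are not treated here.
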